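\documentclass{amsproc}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\tN}{\widetilde{N}}
\newcommand{\tm}{\widetilde{m}}

\begin{document}
\title[Order statistics under non-commuting perturbations]{Simultaneous
concentration of order statistics under non-commuting perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The order statistics of an i.i.d. sample $(x_i)_1^n$ are the eigenvalues of
$D=\diag(x_1,\dots,x_n)$. Fresen showed that if the distribution has
super-exponential tails, then all of them lie within $o(1)$ of deterministic
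positions. We ask whether this survives the addition to $D$ of an arbitrary
deterministic Hermitian matrix $A$ of bounded norm.

It does, uniformly in $A$, and Fresen's tail condition together with full
support is necessary and sufficient. For the normal distribution, the worst
error over $\|A\|\le M$ is asymptotic to $M^2/\sqrt{2\log n}$ when
$1\ll M\ll(\log n)^{1/4}$, and concentration is lost when $M$ reaches the order
$(\log n)^{1/4}$. For large fixed $M$, no continuous distribution improves on
the normal rate $(\log n)^{-1/2}$.
\end{abstract}

\maketitle

\section{Introduction}

Draw independent points $x_1,\dots,x_n$ from a probability measure $\mu$ on
$\R$. Write $F$ for the distribution function of $\mu$ and
$x_{(1)}\le\dots\le x_{(n)}$ for the order statistics. If $0<F<1$, then by
Gnedenko's law of large numbers \cite{Gn} the two extreme points concentrate
precisely when, for every $\eps>0$,
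\begin{equation}
\lim_{t\to\infty}\frac{1-F(t+\eps)}{1-F(t)}
=\lim_{t\to-\infty}\frac{F(t-\eps)}{F(t)}=0. \label{tail}
\end{equation}
Fresen \cite{Fr} proved that for continuous and strictly increasing $F$ this
condition controls the whole sample:
\[
\max_{1\le i\le n}\left|x_{(i)}-F^{-1}(i/(n+1))\right|\to0
\quad\text{in probability.}
\]

The largest difference between two sorted spectra is the operator norm distance
between the corresponding unitary orbits (see \cite{Bh}). Fresen's theorem
therefore says that a random diagonal matrix is, up to an error of norm $o(1)$,
unitarily equivalent to a deterministic one. It is natural to ask whether this
depends on the matrix being diagonal. Let $A$ be a deterministic $n\times n$
Hermitian matrix, and let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of
\[
H=A+\diag(x_1,\dots,x_n).
\]
If $A$ is the adjacency matrix of a graph, then $H$ is the Anderson model on
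that graph. Do all the $\lambda_i$ still concentrate simultaneously?

The standard tools do not decide this. Weyl's inequality locates $\lambda_i$
only to within $\|A\|+o(1)$. For a normal sample, the Gaussian Poincar\'e
inequality bounds its variance only by $1$. Interlacing shows that the number of
eigenvalues below a given level is within $O(\sqrt n)$ of its mean (see
\cite{GL}), which says nothing about eigenvalues near an edge or a gap of the
spectrum.

In this paper we answer the question with no assumption on $A$ other than a
bound on its operator norm. We characterize the distributions for which
concentration persists (theorem 1) and find how large $A$ may be (theorems 2 and
3). We also show that the normal distribution has the best possible rate
(theorem 4).

Much is known for particular $A$. For the Laplacian on a box in $\mathbb Z^d$
there are limit laws for the extreme eigenvalues, which rely on the geometry of
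the lattice; see \cite{As} and \cite{BK}. When $A$ is a Wigner matrix, rigidity
and extreme eigenvalues are studied in \cite{LS1} and \cite{LS2}. Arbitrary
deterministic matrices are allowed in \cite{APSSS} and \cite{CEH}, where the
noise is a full Wigner matrix rather than a diagonal one. Lower bounds on the
density of states go back to Wegner \cite{We}, and were proved by Hislop and
M\"uller \cite{HM} for translation invariant $A$. We know of no earlier result
that locates every eigenvalue of $H$ to within $o(1)$ for general $A$.

Put $N(t)=|\{i:\lambda_i\le t\}|$ and $m(t)=\E N(t)$, and define the classical
locations
\[
\lambda_i^*=\inf\{t:m(t)\ge ni/(n+1)\}.
\]
For $A=0$ these are the points $F^{-1}(i/(n+1))$. To compare all possible
centerings, let $r_n(M,\delta)$ be the infimum of the numbers $r$ with the
following property: for every Hermitian $A$ with $\|A\|\le M$ there are
deterministic $c_1,\dots,c_n$ such that
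\[
\PP\{\max_{i}|\lambda_i-c_i|\le r\}\ge1-\delta .
\]
This quantity is non-decreasing in $M$ and non-increasing in $\delta$.

\begin{theorem}
If $\mu$ is not a point mass, the following are equivalent.

(a) $F$ is strictly increasing and satisfies (\ref{tail}).

(b) For every $M>0$ there is a sequence $\delta_n\to0$ such that for all $n$ and
all Hermitian $A$ with $\|A\|\le M$, with probability at least $1-\delta_n$,
\[
\max_{1\le i\le n}|\lambda_i-\lambda_i^*|\le\delta_n .
\]

(c) $r_n(M,\delta)\to0$ as $n\to\infty$, for all $M>0$ and $\delta\in(0,1)$.
\end{theorem}

\begin{theorem}
Let $\mu$ be the standard normal distribution and let $0<\delta\le1/4$. There
are $c,C>0$ such that for all large $n$ and all $0\le M\le(\log n)^{1/4}$,
\[
c\,\frac{1+M^2}{\sqrt{\log n}}\le r_n(M,\delta)\le C\,\frac{1+M^2}{\sqrt{\log n}}.
\]
We have $r_n(M_n,\delta)\to0$ if and only if $M_n=o((\log n)^{1/4})$. If this
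holds and $M_n\to\infty$, then
\[
r_n(M_n,\delta)=(1+o(1))\frac{M_n^2}{\sqrt{2\log n}}.
\]
\end{theorem}

The exponent $1/4$ is a non-commutative effect. A diagonal $A$ of norm
$c\sqrt{\log n}$ does no harm, as we note at the end of section 5. Theorem 2 is
derived from the following estimate.

\begin{theorem}
Let $p>1$, let $\mu$ have density $c_p\exp(-|x|^p/p)$, and put
$R=(p\log n)^{1/p}$. Given $0<\delta\le1/4$ and $\eta\in(0,1)$, there are
$c,C>0$ such that for all large $n$,
\begin{align}
cR^{1-p}\le r_n(M,\delta)&\le(1+\eta)\frac{M^2}{R}+CR^{1-p}
&&(0\le M\le\sqrt R), \label{upper}\\
r_n(M,\delta)&\ge(1-\eta)\frac{M^2}{R}
&&(C\le M\le c\sqrt R). \label{lower}
\end{align}
Moreover, if $\|A\|\le M$ and $0<M\le\sqrt R$, then with probability at least
$1-\delta$ the error $\max_i|\lambda_i-\lambda_i^*|$ is at most twice the right
side of (\ref{upper}).
\end{theorem}

For $A=0$ the rate $(\log n)^{-(1-1/p)}$ improves as the tails become lighter.
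For large fixed $M$, theorem 3 gives instead the rate
$(\log n)^{-\min\{1/p,\,1-1/p\}}$, which is best at $p=2$. This extremal
property is not confined to one family.

\begin{theorem}
For any $\mu$ with a continuous distribution function and all sufficiently large
$M$,
\[
\limsup_{n\to\infty}\sqrt{\log n}\;r_n(M,1/4)\ge M/4 .
\]
\end{theorem}

The upper bounds rest on three facts about the counting function. Its variance
is controlled by the growth of its mean. Its mean grows on every interval that
is not too short, because a single large $x_j$ can create an eigenvalue at most
points of such an interval. Far from the origin its mean decays quickly, by a
convexity argument in which the sample is thinned at random. For the lower
bounds we exhibit a matrix $A$ whose spectral gap the sample is unable to close.

Several of the ingredients are borrowed. Trading a shift of the spectral
parameter for a shift of every $x_j$ is Wegner's idea \cite{We}, and the
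Efron--Stein inequality was applied to order statistics in \cite{BT}. Boole's
identity is a standard tool for random operators \cite{AW}. Controlling a
spectral radius through the second moment of a determinant is the method of
\cite{BCG}, and the recentering in lemma 6 is a form of subordination \cite{Vo}.
As in \cite{Fr}, the edges are handled by inspecting dyadic indices.

\section{The counting function}

Throughout, $M>0$ and $\|A\|\le M$. Write $y_i=ni/(n+1)$, so that $i-1<y_i<i$
and $y_i\ge i/2$. The only property of $\lambda_i^*$ that we use is
\begin{equation}
m(s)\le y_i\le m(t)\quad\text{whenever }s<\lambda_i^*<t. \label{quant}
\end{equation}
It is preserved when $A$, $x_j$ and $\lambda_i^*$ are replaced by $-A$, $-x_j$
and $-\lambda_{n+1-i}^*$. Hence every statement about the left edge of the
spectrum has a counterpart at the right edge.

For $S\subset\{1,\dots,n\}$, let $H_S$ be the principal submatrix indexed by
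$S$, and let $N_S(t)$ count its eigenvalues in $(-\infty,t]$. By Cauchy
interlacing, adding one index to $S$ increases $N_S(t)$ by $0$ or $1$. We also
use the additivity of inertia. If $B$ is invertible, then the number of
non-positive eigenvalues of the Hermitian matrix
$\left(\begin{smallmatrix}B'&G\\G^*&B\end{smallmatrix}\right)$ is the sum of the
corresponding numbers for $B$ and $B'-GB^{-1}G^*$.

\begin{lemma}
Let $\eps>0$, and let $\mathcal L$ be a family of sets, each empty or of the form
$(-\infty,v)$ or $(-\infty,v]$, such that
\[
\mu(\Lambda+\eps)(1-\mu(\Lambda))\le K\,(\mu(\Lambda+\eps)-\mu(\Lambda))
\qquad(\Lambda\in\mathcal L).
\]
Let $\Phi:\R^n\to[0,n]$ be measurable. Suppose that as a function of any one
coordinate, the others being fixed, $\Phi$ is a constant plus the indicator of a
member of $\mathcal L$. Put $Z_0=\Phi(x_1,\dots,x_n)$ and
$Z_1=\Phi(x_1-\eps,\dots,x_n-\eps)$. Then
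\begin{align*}
\PP\{Z_1\le y\}&\le\frac{K}{\E Z_0-y} &&(y<\E Z_0),\\
\PP\{Z_0\ge y\}&\le\frac{K\,\E Z_1}{y(y-\E Z_1)} &&(y>\E Z_1).
\end{align*}
\end{lemma}

\begin{proof}
For $s\in[0,1]$ let $\xi_1,\dots,\xi_n$ be independent Bernoulli variables of
mean $s$, independent of the sample. Put $Z_s=\Phi(x-\eps\xi)$ and
$h(s)=\E Z_s$. Then $Z_0\le Z_s\le Z_1$, and $h$ is a polynomial. Let
$\Lambda_j^s\in\mathcal L$ be the set that arises when all coordinates of
$x-\eps\xi$ but the $j$th are fixed. Differentiating in each Bernoulli parameter
in turn gives the Margulis--Russo formula
\begin{equation}
h'(s)=\sum_{j=1}^n\E\left[\mu(\Lambda_j^s+\eps)-\mu(\Lambda_j^s)\right].
\label{russo}
\end{equation}
Given the other coordinates, $x_j-\eps\xi_j$ lies in $\Lambda_j^s$ with a
probability $q_j$ between $\mu(\Lambda_j^s)$ and $\mu(\Lambda_j^s+\eps)$. The
Efron--Stein inequality \cite[Theorem 3.1]{BLM} bounds the variance by the sum
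of the expected conditional variances, so
\[
\operatorname{Var}Z_s\le\sum_{j=1}^n\E\,q_j(1-q_j)\le Kh'(s).
\]
For $y<h(0)$ and every $s$, Chebyshev's inequality now gives
\[
\PP\{Z_1\le y\}\le\PP\{Z_s\le y\}\le Kh'(s)(h(s)-y)^{-2}.
\]
Integrating over $s\in[0,1]$ yields the first bound. For $y>h(1)$ we have in the
same way $\PP\{Z_0\ge y\}\le Kh'(s)(y-h(s))^{-2}$, and the integral of the right
side is at most $K/(y-h(1))-K/y$.
\end{proof}

For strictly increasing $F$ define
\[
K(\eps)=\sup_{v\in\R}\frac{F(v+\eps)(1-F(v))}{F(v+\eps)-F(v)}.
\]
By interlacing, lemma 1 applies with $K=K(\eps)$ to the function $\Phi(z)$ that
counts the eigenvalues of $A+\diag(z)$ in $(-\infty,t]$. (Open half-lines are
covered by taking left limits.) Here $Z_0=N(t)$ and $Z_1=N(t+\eps)$. Thus for
all $t\in\R$ and $u>0$,
\begin{equation}
\PP\{N(t+\eps)\le m(t)-u\}\le\frac{K(\eps)}u,\qquad
\PP\{N(t-\eps)\ge m(t)+u\}\le\frac{K(\eps)}u. \label{conc}
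\end{equation}

The next lemma is a lower bound on the density of states. Unlike the bound in
\cite{HM}, it needs neither translation invariance nor a density for $\mu$.

\begin{lemma}
Let $a\in\R$ and $\eps,T>0$. The inequality
\[
m(a+g)-m(a)\ge n\inf\{\mu((v,v+\eps]):a-\rho\le v\le a+g+\rho\}
\]
holds in each of the following cases.

(i) $g=2M^2/T+2\eps$ and $\rho=M+T$.

(ii) $g=2wM^2/T+2\eps$ and $\rho=M+T+M^2/Q$, where $Q>0$, $\eps\le1$,
$\sigma^2=\E x_1^2<\infty$, $w=(M+\sigma+1)^2/Q^2$, and $[a,a+g]$ does not meet
$(-2Q,2Q)$.
\end{lemma}

\begin{proof}
Fix $j$ and $s$, with $\xi$ as in the proof of lemma 1. Let $B$ be the matrix
$A+\diag(x-\eps\xi)$ with its $j$th row and column deleted, and let $e$ be the
$j$th column of $A$ with its $j$th entry deleted. The spectral measure $\nu$ of
$B$ at $e$ has total mass $\|e\|^2\le M^2$. For $t$ outside the spectrum of $B$,
additivity of inertia shows that the set $\Lambda_j^s$ belonging to the count at
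level $t$ is $(-\infty,\tau_j^s(t)]$, where
\[
\tau_j^s(t)=t-A_{jj}+\int\frac{d\nu(u)}{u-t}.
\]
Let $J=[a,a+g-\eps]$. Integrating (\ref{russo}) over $s\in[0,1]$ and $t\in J$,
we obtain
\begin{align*}
\eps\,(m(a+g)-m(a))&\ge\int_J(m(t+\eps)-m(t))\,dt\\
&=\sum_{j=1}^n\int_0^1\E\int_J
\mu\left((\tau_j^s(t),\tau_j^s(t)+\eps]\right)dt\,ds .
\end{align*}
It is therefore enough to show that the set
$\{t\in J:|\tau_j^s(t)-t|\le\rho\}$ has expected Lebesgue measure at least
$\eps$.

Boole's identity \cite{Bo} states that for a finitely supported positive measure
$\nu$, the set of $t$ with $|\int(u-t)^{-1}d\nu(u)|>T$ has Lebesgue measure
$2\nu(\R)/T$. Since $|A_{jj}|\le M$, this settles case (i).

In case (ii), the part of $\nu$ inside $[-Q,Q]$ contributes at most $M^2/Q$ in
absolute value to $\tau_j^s(t)$ for $t\in J$. The remaining part has expected
mass at most
\[
Q^{-2}\,\E\int u^2d\nu(u)=Q^{-2}\,\E\|Be\|^2\le Q^{-2}M^2(M+\sigma+1)^2=wM^2 .
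\]
Apply Boole's identity to this part and take expectations.
\end{proof}

We say that a set of indices is \emph{localized to length $\ell$ with
probability $q$} if there are deterministic closed intervals $I_i\ni\lambda_i^*$
of length at most $\ell$ such that, with probability at least $q$, we have
$\lambda_i\in I_i$ for all $i$ in the set.

\begin{lemma}
Let $F$ be strictly increasing, let $J$ be a compact interval of length $|J|$,
and let $g\ge\eps>0$ and $u>0$. Suppose that $m(t+g)-m(t)\ge2u$ for all $t$
within distance $2g$ of $J$. Then $\{i:\lambda_i^*\in J\}$ is localized to
length $g+4\eps$ with probability
\[
1-\frac{2K(\eps)(|J|+5g)}{\eps u}.
\]
\end{lemma}

\begin{proof}
At most $(|J|+5g)/\eps$ points of $\eps\mathbb Z$ lie within distance $2g$ of
$J$. By (\ref{conc}), with the stated probability all such points $t$ satisfy
\[
N(t+\eps)>m(t)-u,\qquad N(t-\eps)<m(t)+u .
\]
For $\lambda_i^*\in J$ put $a_i=\inf\{t:m(t)>y_i-u\}$. The hypothesis and
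(\ref{quant}) give $\lambda_i^*-g\le a_i\le\lambda_i^*$. By right continuity
$m(a_i)\ge y_i-u$, so $m(a_i+g)\ge y_i+u$.

At the grid point $t\in[a_i+g,a_i+g+\eps)$ we get $N(t+\eps)>y_i>i-1$. At the
grid point $t\in[a_i-\eps,a_i)$ we get $N(t-\eps)<y_i<i$. Hence $\lambda_i$ lies
in $I_i=[a_i-2\eps,a_i+g+2\eps]$.
\end{proof}

\section{The general case}

Near the left edge of the spectrum we keep only the indices at which the sample
is low. Fix $\gamma>0$ and put
\[
L=M+M^2/\gamma,\qquad S_t=\{j:x_j\le t+L\},\qquad
\tN(t)=N_{S_t}(t),\qquad\tm(t)=\E\tN(t).
\]
The function $\tN$ is non-decreasing and right continuous, and
\begin{equation}
\tN(t)\le N(t)\le\tN(t+\gamma). \label{sandwich}
\end{equation}
The first inequality is interlacing. For the second, the block $B$ of $H-t$
indexed by the complement of $S_t$ satisfies $B>M^2/\gamma$, and the
off-diagonal block $G$ has norm at most $M$. Thus $GB^{-1}G^*\le\gamma$.
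Additivity of inertia gives $N(t)\le N_{S_t}(t+\gamma)\le\tN(t+\gamma)$.

In the next two lemmas we assume that $b\in\R$ and $\eps,\theta>0$ satisfy
\begin{equation}
F(v-\eps)\le\theta F(v)\ \text{ for all }v\le b,\qquad
\kappa:=2\theta(1+\gamma/\eps)\le1/4. \label{hyp}
\end{equation}

\begin{lemma}
For all $t\le b-L$ we have $\tm(t-2\eps)\le\kappa\,\tm(t)$.
\end{lemma}

\begin{proof}
Define
\[
\Psi(t)=\E\tr(t-H_{S_t})_+=\E\int_{-\infty}^tN_{S_t}(u)\,du .
\]
This is finite because the left tail of $\mu$ decays at least exponentially. We
first claim that
\begin{equation}
\Psi(t-\eps)\le\theta\,\Psi(t). \label{psi}
\end{equation}
For $z\in(-\infty,\infty]^n$ let $\phi(z)=\tr(t-B_z)_+$, where $B_z$ is the
principal submatrix of $A+\diag(z)$ indexed by $\{j:z_j\le t+L\}$. The function
$\phi$ is non-increasing in each coordinate, and is constant in that coordinate
on $(t+L,\infty]$. Also $\Psi(t)=\E\phi(x)$ and
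$\Psi(t-\eps)=\E\phi(x_1+\eps,\dots,x_n+\eps)$.

Independently for each $j$, let $\hat x_j=x_j$ with probability $\theta$ and
$\hat x_j=\infty$ otherwise. For $v\le t+L$, (\ref{hyp}) gives
$\PP\{x_j+\eps\le v\}\le\PP\{\hat x_j\le v\}$. Stochastic domination then yields
$\Psi(t-\eps)\le\E\phi(\hat x)$.

Let $f(u)=(t-u)_+$, and let $\hat S\subset S_t$ be the set of indices that were
retained. Let $(\psi_k)$ be an orthonormal eigenbasis of $H_{\hat S}$, extended
by zeros. Since $f$ is convex,
\[
\phi(\hat x)=\sum_kf(\langle H_{S_t}\psi_k,\psi_k\rangle)
\le\sum_k\langle f(H_{S_t})\psi_k,\psi_k\rangle
=\sum_{j\in\hat S}f(H_{S_t})_{jj}.
\]
Given the sample, the last sum has mean $\theta\phi(x)$. This proves
(\ref{psi}).

For $u\le t-\eps-\gamma$, interlacing and (\ref{sandwich}) give
\[
N_{S_t}(u)\le N(u)\le\tN(u+\gamma)\le N_{S_{t-\eps}}(u+\gamma).
\]
For the remaining $u\le t$ we have $N_{S_t}(u)\le\tN(t)$. Integrating in $u$, we
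find $\Psi(t)\le\Psi(t-\eps)+(\eps+\gamma)\tm(t)$. With (\ref{psi}) this gives
$\Psi(t)\le2(\eps+\gamma)\tm(t)$. Finally,
\[
\eps\,\tm(t-2\eps)\le\Psi(t-\eps)\le\theta\Psi(t)\le2\theta(\eps+\gamma)\tm(t).
\qedhere
\]
\end{proof}

\begin{lemma}
The set $\{i:\lambda_i^*\le b-L-\gamma-6\eps\}$ is localized to length
$\gamma+7\eps$ with probability $1-14\kappa$.
\end{lemma}

\begin{proof}
For $t\le b-L$ we apply lemma 1 to $\tN(t-\eps)$, regarded as a function of the
sample. Then $Z_0=\tN(t-\eps)$ and $Z_1=\tN(t)$. By interlacing, this function
has the required form, with every set $\Lambda$ contained in
$(-\infty,b-\eps]$. Such sets satisfy $\mu(\Lambda)\le\theta\mu(\Lambda+\eps)$,
so we may take $K=2$.

For $k=1,2,4,\dots$ let $s_k=\inf\{t:\tm(t)\ge k\}$, and call $k$ admissible if
$s_k+3\eps\le b-L$. For admissible $k$, lemma 4 gives
\begin{equation}
\tm(s_k+2\eps)\ge k/\kappa,\qquad
\tm(s_k-3\eps)\le\kappa\,\tm(s_k-\eps)\le\kappa k. \label{sk}
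\end{equation}
Lemma 1 then gives
\[
\PP\{\tN(s_k+3\eps)\le2k\}\le\frac{2}{k/\kappa-2k}\le\frac{4\kappa}k,\qquad
\PP\{\tN(s_k-4\eps)\ge k\}\le\frac{2\kappa}{(1-\kappa)k}\le\frac{3\kappa}k .
\]
With probability at least $1-14\kappa$, none of these events occurs for any
admissible $k$.

Let $i$ be as in the statement, and choose $k$ with $k\le i<2k$. By
(\ref{sandwich}) and (\ref{quant}),
$\tm(\lambda_i^*+\gamma+\eps)\ge y_i\ge k/2$. Lemma 4 gives
$\tm(\lambda_i^*+\gamma+3\eps)\ge k$, so $k$ is admissible. Put
\[
I_i=[s_k-4\eps-\gamma,\ s_k+3\eps].
\]
On the event above, (\ref{sandwich}) gives $N(s_k+3\eps)>i$ and
$N(s_k-4\eps-\gamma)<i$, so $\lambda_i\in I_i$. By (\ref{sandwich}) and
(\ref{sk}) we also have $m(s_k-3\eps-\gamma)<y_i<m(s_k+2\eps)$, so
$\lambda_i^*\in I_i$.
\end{proof}

All our lower bounds use the following observation. If, for some $i$ and some
$A$ with $\|A\|\le M$, both $\PP\{\lambda_i\le a\}$ and $\PP\{\lambda_i\ge a'\}$
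exceed $\delta$, then
\begin{equation}
r_n(M,\delta)\ge(a'-a)/2. \label{two}
\end{equation}

\begin{proof}[Proof of theorem 1]
Assume (a), and fix $M>0$ and $\eps\in(0,1)$. Take $\gamma=\eps$ and
$\theta=\eps/300$. By (\ref{tail}), condition (\ref{hyp}) holds for some $b$,
and likewise for the reflected measure. Lemma 5 and its counterpart at the right
edge provide a compact interval $J$, independent of $n$ and $A$, such that
$\{i:\lambda_i^*\notin J\}$ is localized to length $8\eps$ with probability
$1-\eps/2$.

Since $F$ is strictly increasing, $\mu((v,v+\eps])$ is bounded away from zero
for $v$ in any compact set. The ratio defining $K(\eps)$ is therefore locally
bounded, and by (\ref{tail}) it tends to $1$ at $\pm\infty$. Thus
$K(\eps)<\infty$. Lemma 2(i) with $T=2M^2/\eps$ shows that lemma 3 applies with
$g=3\eps$ and $u=cn$, where $c>0$ does not depend on $n$ or $A$. Hence
$\{i:\lambda_i^*\in J\}$ is localized to length $7\eps$ with probability
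$1-O(1/n)$. For all large $n$, uniformly in $A$, we conclude that
\[
\PP\{\max_i|\lambda_i-\lambda_i^*|>8\eps\}\le\eps .
\]
As $\eps$ is arbitrary, (b) follows. Clearly (b) implies (c).

Now assume (c). Suppose that the support of $\mu$ is bounded below by $a$.
Choose $v<v'$ such that $\PP\{x_1\le v\}$ and $\PP\{x_1\ge v'\}$ are positive,
and let $M=v'-a$ and $A=\diag(-M,0,\dots,0)$. Then $\lambda_1\le v-M$ when
$x_1\le v$, and $\lambda_1\ge v'-M$ when $x_1\ge v'$. By (\ref{two}) this
contradicts (c). The same argument applies on the right, so $0<F<1$.

Suppose next that $\mu((a,a'))=0$ for some $a<a'$. Take $A=0$ and
$i=\lceil nF(a)\rceil$. By the central limit theorem, $\PP\{\lambda_i\le a\}$ and
$\PP\{\lambda_i\ge a'\}$ both tend to $1/2$, which again contradicts (c). So $F$
is strictly increasing.

Finally, suppose that $F(t_k-\eps)\ge cF(t_k)$ for some $c,\eps>0$ and
$t_k\to-\infty$. Take $A=0$ and $n=\lfloor1/(2F(t_k))\rfloor$. Then
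$\PP\{\lambda_1\ge t_k\}\ge1/2$ and
$\PP\{\lambda_1\le t_k-\eps\}\ge1-e^{-c/2}-o(1)$, contradicting (c). The right
tail is treated in the same way.
\end{proof}

\section{Spectral gaps}

Lemma 2 says roughly that a sample which reaches $\pm R$ leaves no gap near the
origin of length more than $2M^2/R$. We now show that this length is attained.
Let $U$ be the $d\times d$ Hartley matrix,
\[
U_{jk}=d^{-1/2}\left(\cos(2\pi jk/d)+\sin(2\pi jk/d)\right).
\]
It is real and symmetric, $U^2=I$, and $|U_{jk}|\le\sqrt{2/d}$. Let $\ell$ be
the multiplicity of its eigenvalue $-1$.

\begin{lemma}
Let $x_1,\dots,x_d$ be i.i.d. with mean $0$, variance at most $\sigma^2$ and
$|x_j|\le R$. Let $0<\eta\le1/4$ and $0<M\le\eta R$, and put
$w=(1-3\eta)M^2/R$. With probability at least $1-28\sigma/(\eta M)$, the matrix
$MU+\diag(x)$ has $\ell$ eigenvalues below $-w$ and $d-\ell$ eigenvalues above
$w$.
\end{lemma}

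\begin{proof}
We may assume that $\sigma\le\eta M/28$. Put $\omega=(1-2\eta)M^2/R$. Then
$0<\omega\le\eta M$, and $(MU-\omega)^{-1}=\alpha U+\beta I$, where
\[
\alpha=\frac{M}{M^2-\omega^2}\le\frac2M,\qquad
\beta=\frac{\omega}{M^2-\omega^2}\le\frac{1-\eta}{R}.
\]
For $c\ge0$ let $W_j=x_j+c$, so that $1+\beta W_j\ge\eta$. Define
\[
V_j=\frac{W_j}{1+\beta W_j}=W_j-\frac{\beta W_j^2}{1+\beta W_j}.
\]
The mean of $V_j$ is continuous in $c$ and is at most $0$ when $c=0$. When
$c=c_0:=2\sigma^2/(\eta R)$ we have $c_0\le\sigma$, so the mean is at least
$c_0-2\beta\sigma^2/\eta\ge0$. Fix $c\in[0,c_0]$ with $\E V_j=0$. Then
$\E V_j^2\le2\sigma^2/\eta^2$ and $\omega-c\ge w$.

Let $V=\diag(V_1,\dots,V_d)$. Expansion in principal minors gives
\[
\det(I+\zeta VU)=1+\sum_{k=1}^df_k\zeta^k,\qquad
f_k=\sum_{|S|=k}\det U_S\prod_{j\in S}V_j .
\]
The products $\prod_{j\in S}V_j$ are orthogonal, and
$(\det U_S)^2\le(2k/d)^k$ by Hadamard's inequality. Hence
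\[
\E f_k^2\le\binom dk\left(\frac{2k}d\right)^k
\left(\frac{2\sigma^2}{\eta^2}\right)^k
\le\left(\frac{4e\sigma^2}{\eta^2}\right)^k ,
\]
and $\E\,\alpha^k|f_k|\le(7\sigma/(\eta M))^k$. By Markov's inequality,
$\sum_k\alpha^k|f_k|<1$ with probability at least $1-14\sigma/(\eta M)$. On this
event $I+s\alpha VU$ is invertible for every $s\in[0,1]$.

Since $1-\beta V_j=(1+\beta W_j)^{-1}>0$, the real diagonal matrix
$W(s)=sV(I-s\beta V)^{-1}$ is defined and continuous on $[0,1]$. It runs from
$W(0)=0$ to $W(1)=\diag(x)+c$, and
\[
(MU-\omega+W(s))(MU-\omega)^{-1}=(I-s\beta V)^{-1}(I+s\alpha VU).
\]
The Hermitian matrices $MU-\omega+W(s)$ are therefore all invertible, so they
all have $d-\ell$ positive eigenvalues. Taking $s=1$, we see that $MU+\diag(x)$
has $d-\ell$ eigenvalues above $\omega-c\ge w$. The same argument applied to
$-U$ and $-x$ gives the other half of the statement.
\end{proof}

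\begin{lemma}
Let $F$ be continuous and let $\mu$ have finite variance $\sigma^2$. Suppose that
$R_n\to\infty$ and $n\PP\{|x_1|>R_n\}\to0$, and let $0<\eta\le1/4$. There is
$c>0$ such that for all large $n$ and all $M$ with
$400\sigma/\eta\le M\le c\sqrt{R_n}$,
\[
r_n(M,1/4)\ge(1-4\eta)M^2/R_n .
\]
\end{lemma}

\begin{proof}
Let $a$ be a median of $\mu$. Choose $c>0$ so that $\PP\{x_1\le a-c^2\}$ and
$\PP\{x_1\ge a+c^2\}$ are both at least $2/5$. Let $e_n$ be the mean of $\mu$
conditioned on $[-R_n,R_n]$. We have $e_n\to\E x_1$ and $|\E x_1-a|\le\sigma$,
so $|e_n-a|\le M$ for large $n$. Take $d=n-1$, and let $A$ be the direct sum of
$MU$ and the $1\times1$ matrix $e_n-a$.

With probability $1-o(1)$ we have $|x_j|\le R_n$ for all $j\le d$. Conditionally
on this, the variables $x_j-e_n$ with $j\le d$ are i.i.d. and centered. They are
bounded by $R=R_n+|e_n|$, and for large $n$ their variance is at most
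$2\sigma^2$. By lemma 6, with probability at least $4/5$ the first block of $H$
has $\ell$ eigenvalues below $e_n-w$ and all the others above $e_n+w$. Here
$w=(1-3\eta)M^2/R\le c^2$.

The remaining eigenvalue $e_n+x_n-a$ is independent of the first block. So each
of the events $\{\lambda_{\ell+1}\le e_n-w\}$ and $\{\lambda_{\ell+1}\ge e_n+w\}$
has probability at least $8/25>1/4$. By (\ref{two}), $r_n(M,1/4)\ge w$, and the
lemma follows because $R/R_n\to1$.
\end{proof}

A second lower bound comes from $A=0$. For continuous $F$ choose $t_n$ with
$F(t_n)=1/n$. If $n\ge3$, then $\PP\{x_{(1)}\ge t_n\}=(1-1/n)^n$ and
$\PP\{x_{(1)}\le t_{2n}\}\ge1-e^{-1/2}$ both exceed $1/4$. Thus for every
$M\ge0$,
\begin{equation}
r_n(M,1/4)\ge(t_n-t_{2n})/2. \label{min}
\end{equation}

\begin{proof}[Proof of theorem 4]
Suppose that $a>0$ and that $r_n(M,1/4)\le a/\sqrt{\log n}$ for all large $n$.
Summing (\ref{min}) over powers of $2$ gives
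\[
t_{2^k}\ge-4a\sqrt{k/\log2}-O(1).
\]
Put $R_n=6a\sqrt{\log n}$, and choose $k$ with $n\log n\le2^k<2n\log n$. Since
$4/\log2<6$, for large $n$ we have $-R_n<t_{2^k}$, and so
$F(-R_n)\le1/(n\log n)$. The right tail obeys the same bound, so
$n\PP\{|x_1|>R_n\}\to0$. In particular $\mu$ has finite variance $\sigma^2$.
This shows that when the variance is infinite, the upper limit in the theorem is
infinite for every $M$.

If the variance is finite and $M\ge3200\sigma$, lemma 7 with $\eta=1/8$ gives
$a\ge M^2/(12a)$. Hence $a\ge M/4$.
\end{proof}

\section{Log-concave distributions}

In this section $\mu$ has density $f(x)=c_p\exp(-|x|^p/p)$ with $p>1$, and
$R=(p\log n)^{1/p}$. We use two elementary estimates. First,
$f(v-\eps)\le\exp(-\eps|v|^{p-1})f(v)$ for $v\le0$, so
\begin{equation}
F(v-\eps)\le\exp(-\eps|b|^{p-1})F(v)\qquad(v\le b\le0). \label{ratio}
\end{equation}
Second, $F(v)\sim f(v)|v|^{1-p}$ as $v\to-\infty$. By symmetry and continuity it
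follows that $f\ge cF(1-F)$ on $\R$ for some $c>0$. Equivalently,
$\log(F/(1-F))$ has derivative at least $c$. Hence
\[
\frac{F(v+\eps)-F(v)}{F(v+\eps)(1-F(v))}
=1-\frac{F(v)(1-F(v+\eps))}{(1-F(v))F(v+\eps)}\ge1-e^{-c\eps},
\]
and $K(\eps)=O(1/\eps)$ for $\eps\le1$.

\begin{proof}[Proof of theorem 3]
We begin with the upper bound. By monotonicity in $M$ we may assume that $M>0$.
Fix $\beta\in(0,1/10]$ and $C_1\ge1$, to be chosen below, and put
\[
\eps=\beta M^2/R+C_1R^{1-p}.
\]
All statements about large $n$ are uniform in $M\le\sqrt R$ and in $A$. In
particular $\eps\le1$ for large $n$.

For the edges take $\gamma=2M^2/R$ and $b=-R/10$, so that $L=M+R/2$. By
(\ref{ratio}) we may take $\theta=\exp(-10^{1-p}C_1)$, and then
$\kappa\le2\theta(1+2/\beta)$. Choose $C_1=C_1(p,\beta,\delta)$ so large that
$28\kappa\le\delta/2$. For large $n$ we have $b-L-\gamma-6\eps\ge-2R/3$. By
lemma 5 and symmetry, $\{i:|\lambda_i^*|\ge2R/3\}$ is localized to length
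$2M^2/R+7\eps$ with probability $1-\delta/2$.

For the other indices let
\[
J=[-2R/3,2R/3],\qquad g=\frac{2M^2}{(1-3\beta)R}+2\eps\le5,
\]
and let $t$ be within distance $2g$ of $J$. We distinguish two cases.

If $[t,t+g]$ meets $(-2\beta R,2\beta R)$, apply lemma 2(i) with $a=t$ and
$T=(1-3\beta)R$. The points $v$ in the infimum satisfy
$|v|\le(1-\beta)R+M+5$.

Otherwise apply lemma 2(ii) with $a=t$, $Q=\beta R$ and $T=R/10$. Here
$w=O(1/R)$, so for large $n$ the length $20wM^2/R+2\eps$ required there is at
most $g$. The points $v$ in the infimum satisfy
$|v|\le2R/3+R/10+M+15+1/\beta$.

In both cases $|v|+\eps\le(1-\beta/2)R$ for large $n$. Since
$(1-\beta/2)^p\le1-\beta/2$, we conclude that
\[
m(t+g)-m(t)\ge n\,c_p\,\eps\,n^{-(1-\beta/2)^p}\ge c_p\,\eps\,n^{\beta/2}.
\]
By lemma 3, $\{i:\lambda_i^*\in J\}$ is localized to length $g+4\eps$ with
probability $1-O(R\eps^{-3}n^{-\beta/2})$. As $\eps\ge R^{1-p}$, this exceeds
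$1-\delta/2$ for large $n$.

Altogether, with probability at least $1-\delta$, every $\lambda_i$ lies in a
deterministic interval that contains $\lambda_i^*$ and has length at most
\[
\left(\frac{2}{1-3\beta}+7\beta\right)\frac{M^2}R+7C_1R^{1-p}.
\]
Choose $\beta$ so that the first bracket is at most $2(1+\eta)$, and take the
$c_i$ to be the midpoints of these intervals. This proves the upper bound in
(\ref{upper}) and the last assertion of the theorem.

For the lower bounds, the asymptotic formula for $F$ gives $t_n\sim-R$ and
$t_{2n}\sim-R$, and therefore
\[
\log2=\int_{t_{2n}}^{t_n}\frac{f(v)}{F(v)}\,dv\sim(t_n-t_{2n})R^{p-1}.
\]
The left inequality in (\ref{upper}) now follows from (\ref{min}). The same
formula gives $n\PP\{|x_1|>R\}=O(R^{1-p})\to0$, so (\ref{lower}) follows from
lemma 7 with $\eta/4$ in place of $\eta$.
\end{proof}

\begin{proof}[Proof of theorem 2]
Take $p=2$ in theorem 3, so that $R=\sqrt{2\log n}$ and
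$(\log n)^{1/4}\le\sqrt R$. The upper estimate is (\ref{upper}). The lower
estimate follows from (\ref{upper}) when $M\le C$, and from (\ref{lower}) when
$C\le M\le c\sqrt R$. When $M\ge c\sqrt R$, monotonicity in $M$ and
(\ref{lower}) bound $r_n(M,\delta)$ below by a positive constant. This completes
the lower estimate and gives the criterion for $r_n(M_n,\delta)\to0$. If
$1\ll M_n\ll\sqrt R$, then the term $C/R$ in (\ref{upper}) is negligible, and
the asymptotic formula follows because $\eta$ is arbitrary.
\end{proof}

The square $M^2$ entered the upper bound only through the vector $e$ in lemma 2
and the block $G$ in (\ref{sandwich}). Both vanish when $A$ is diagonal. In that
case (\ref{sandwich}) holds with $L=M$ and $\gamma=\eps$, and lemma 2 holds with
$g=2\eps$ and $\rho=M$. The proof above, with $\eps=C_1R^{1-p}$, then gives an
error of order $R^{1-p}$ for every diagonal $A$ with $\|A\|\le R/10$. A normal
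sample thus withstands commuting perturbations of norm $c\sqrt{\log n}$, but
general ones only of norm $o((\log n)^{1/4})$.

\end{document}
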